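# On the Space Complexity of Mergeable Gapped Set Intersection Sketches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gapped set intersection size estimation asks for the number of pairs from two integer sets whose difference equals a query gap, or lies in a query range. The sketch of Chen, Qin and Wang handles all gaps up to $N$ by keeping about $2\sqrt N$ shifted bottom-$k$ sketches, chosen to form a difference cover. We ask whether difference covers are forced on every sketch that, like bottom-$k$, can be merged under union. We show that they are, for every set $D$ of allowed gaps. For sets of size at most $n$ and additive error $\epsilon n$, the optimal space is $\Theta(\tau(D)/\epsilon^2)$ bits per set, where $\tau(D)$ is the fractional difference cover number of $D$. This assumes ideal hash functions, $\epsilon$ below an absolute constant, and $n=\Omega(N/\epsilon^2)$. The lower bound holds for every one-pass algorithm that tolerates repeated insertions, even if all sets share one memory. In particular, all point gaps up to $N$ cost $\Theta(\sqrt N/\epsilon^2)$ bits. All range gaps, with error $\epsilon n$ per gap in the range, cost only $\Theta(\log N/\epsilon^2)$ bits. The bounds extend to small intersections up to one logarithmic factor.

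**Keywords:** Set Intersection Size Estimation; Mergeable Sketches; Difference Covers; Lower Bounds

## 1. INTRODUCTION

Many statistics of text and event logs count pairs $(a,b)\in A\times B$ with a constraint on $b-a$. Chen, Qin and Wang [2] introduced the problem of estimating such counts from sketches when the constraint arrives with the query. To support every gap in a set $D$, they choose a set $T$ of shifts with $D\subseteq T-T$ and store a bottom-$k$ sketch of $S+t$ for each $t\in T$. For $D=[0,N]$ they show that $\Theta(\sqrt N)$ shifts are necessary and sufficient.

This is a statement about the number of shifts. It leaves open whether some other sketch could do better. Two aspects of the setting make the question precise.

- *Updates.* A bottom-$k$ sketch can be merged with the sketch of an overlapping set, and it ignores repeated insertions. This matters for replicated logs and overlapping crawls. A replacement should offer the same features.
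- *Workloads.* An index may need only some gaps, such as powers of two, or only ranges starting at zero. Its cost should depend on the queries it has to support.

We therefore ask: *for a given workload, how much space does a mergeable gapped sketch need?* For point gaps, the answer is the linear programming relaxation of the covering problem in [2, Definition 2].

**Contributions.** Let the sets have size at most $n$. Suppose that the queried count, averaged over the gaps in the query, is at most $\alpha n$, and that this average is wanted within $\epsilon\alpha n$. Put $k=1/(\alpha\epsilon^2)$. The choice $\alpha=1$ imposes no promise. The lower bounds below assume $\epsilon\le2^{-13}$ and $n\ge25k(N+1)$.

- For every set $D\subseteq[0,N]$ of point gaps, a mergeable sketch needs $\Omega(k\,\tau(D))$ bits. With ideal hash functions, $O(k\,\tau(D)\log(2/\alpha))$ bits suffice. The bounds match for constant $\alpha$.
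- The lower bound holds per set for any one-pass algorithm that maintains at least $2\lceil1/\alpha\rceil$ sets in a shared memory. Its proof extracts a fractional difference cover from the algorithm's memory states.
- For all point gaps, $\tau=\Theta(\sqrt N)$. So the $O(k\sqrt N)$ hash values of [2] are optimal among mergeable sketches, up to the length of a hash value.
- For all range gaps, the same two bounds hold with $\log N$ in place of $\tau(D)$. This replaces the $\sqrt N$ overhead of the range sketch in [2] by $\log N$, and shows that $\log N$ is necessary.

**Organization of the paper.** Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 presents the sketch and Section 5 proves the lower bound. Section 6 evaluates the bounds on specific workloads and discusses the assumptions. Section 7 concludes.

## 2. RELATED WORKS

**Set intersection size estimation.** Without gaps, bottom-$k$ sketches [3] achieve the accuracy above with $O(k)$ hash values. Pagh, Stöckel and Woodruff [12] proved the corresponding lower bounds. Our sketch keeps the shifting idea of [2], and its registers are bitmaps as in linear counting [15]. Sketches for Hamming distance under cyclic shifts [4, 9] and Fourier sampling methods [4, 14] address inputs in which each position is supplied once. Section 6.2 explains why this distinction matters.

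**Communication lower bounds.** The closest earlier result is Gavinsky's $\Omega(\sqrt N)$ bound for Shifted Approximate Equality [7]. There, two strings of length $N$ are XOR-shared between two players, who must decide whether some cyclic shift brings the strings close. This builds on lower bounds for Boolean Hidden Matching [8], whose noisy version is studied in [11]. The square root at constant accuracy is therefore to be expected, and we do not claim that exponent as new. These results concern all cyclic shifts or random matchings. To our knowledge, no earlier bound is tight for every gap set, gives the product $k\sqrt N$, or covers range gaps.

Our proof borrows two ideas. Revealing a random subset of coordinates to suppress long parities is close to the use of noise in [7, 13]. The factor $\epsilon^{-2}$ comes from strong data processing, as in [10].

**Additive bases.** Small bases for arbitrary sets of integers were studied by Erdős and Newman [6] and by Alon, Bukh and Sudakov [1]. We use their counting argument for random gap sets.

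## 3. PRELIMINARIES

### 3.1 Problem Definition

Fix $N\ge2$. A *window* is a nonempty interval $W\subseteq[0,N]$ of integers. For finite sets $A,B\subseteq\mathbb Z$, let

$$c_W(A,B)=\frac{|\{(a,b)\in A\times B: b-a\in W\}|}{|W|}.$$

The point gap $\delta$ is the window $\{\delta\}$, and we write $c_\delta$ for its count. The range gap $\delta$ is the window $[0,\delta]$. A *workload* $\mathcal W$ is a nonempty family of windows. We identify a gap set $D$ with its workload of singletons.

**DEFINITION 1 (Accuracy).** Fix $n$ and $\alpha,\epsilon\in(0,1]$, and let $k=1/(\alpha\epsilon^2)$. An estimator is *accurate* for $\mathcal W$ if the following holds for every input whose sets have size at most $n$. For each pair $A,B$ of input sets and each $W\in\mathcal W$ with $c_W(A,B)\le\alpha n$, it returns $c_W(A,B)\pm\epsilon\alpha n$ with probability at least $2/3$.

Since $c_W\le n$, the promise is empty when $\alpha=1$. When $c_W=\alpha n$, the guarantee is relative error $\epsilon$.

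**DEFINITION 2 (Models).** A *streaming index* for $m$ sets has one memory of $s$ bits. It reads, in one pass, insertions of the form "add $a$ to set $i$", which may repeat. It then answers a query from its memory. A *mergeable sketch* maps each set $S$ to a bit string $sk(S)$, such that $sk(S\cup S')$ is computable from $sk(S)$ and $sk(S')$. Queries are answered from the two sketches involved.

Both models have a free read-only random string, independent of the input. Running time is unrestricted. A mergeable sketch of $s_0$ bits gives a streaming index of $ms_0$ bits for every $m$, since an insertion is a merge with a singleton.

### 3.2 Fractional Difference Covers

A finite set $T\subseteq\mathbb Z$ *hits* $W$ if $(T-T)\cap W\ne\emptyset$.

**DEFINITION 3.** A *fractional cover* of $\mathcal W$ assigns weights $\lambda(T)\ge0$ to finitely many nonempty finite sets, such that

$$\sum_{T\text{ hits }W}\lambda(T)\ge1\qquad\text{for all }W\in\mathcal W.$$

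Its cost is $\sum_T\lambda(T)|T|$. The least cost is denoted by $\tau(\mathcal W)$.

The minimum exists because there are finitely many patterns of hit windows. Requiring a single set of weight one gives the problem in [2, Definition 2].

**EXAMPLE 1.** The set $\{0,1,4,6\}$ hits each of the gaps $1,\dots,6$, so these six gaps have $\tau\le4$. The six gaps $1,2,4,8,16,32$ have $\tau\ge6$, by the argument in Section 6.1.

### 3.3 Notations

| Symbol | Explanation |
|---|---|
| $W^+$ | the last $\lceil \lvert W\rvert/2\rceil$ integers of $W$ |
| $\mathcal W^+$ | the workload $\{W^+:W\in\mathcal W\}$ |
| $\mathcal W_j$ | the windows of $\mathcal W$ with length in $(2^{j-1},2^j]$, for $j\ge0$ |
| $\mathrm H,\ \mathrm I$ | entropy and mutual information, in bits |

We set $\tau(\emptyset)=0$. For a workload of point gaps, $\mathcal W^+=\mathcal W_0=\mathcal W$. All hidden constants are absolute.

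## 4. A MERGEABLE SKETCH FROM A FRACTIONAL COVER

**THEOREM 1.** *For all $n,\alpha,\epsilon$ and every workload $\mathcal W$, there is an accurate mergeable sketch with*

$$O\Big(k\log(2/\alpha)\sum_j\tau(\mathcal W_j)\Big)$$

*bits per set.*

We build a separate sketch for each nonempty class $\mathcal W_j$. Fix one class and put $w=2^j$ and $\tau=\tau(\mathcal W_j)$. Let $\lambda$ be an optimal cover and $\Lambda=\sum_T\lambda(T)$, so that $1\le\Lambda\le\tau$.

### 4.1 Sketch Construction

Let $\theta=\alpha/(16n)$ and $M=\lceil10^5\Lambda k/\alpha\rceil$. The random string specifies $M$ independent *trials*. Each trial draws, independently:

- a set $T$, with probability $\lambda(T)/\Lambda$;
- an offset $o$, uniform among the integers in $(-w,w)$;
- an integer $G\ge1$ with $\Pr[G\ge i]=2^{1-i}$;
- sets $U_1,U_2,\ldots\subseteq\mathbb Z$, each containing every integer independently with probability $1-e^{-\theta}$.

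Write $\chi_i(S)=1$ if $S$ meets $U_i$, and $\chi_i(S)=0$ otherwise. The trial records the bits $\chi_i(S+t)$ for $i\le G$ and $t\in T\cup(T+o)$.

The expected total number of bits is at most $M_0=4M\tau/\Lambda=O(\tau k/\alpha)$. If $|S|\le n$, each bit equals one with probability at most $\alpha/16$. We replace the vector by a symbol $\top$ if it has more than $100M_0$ bits, or more than $100M_0\alpha/16$ ones. For a given random string, the remaining vectors can be encoded in $O(\tau k\log(2/\alpha))$ bits.

The vector of a union is the bitwise OR of the two vectors. If either vector is replaced by $\top$, so is their OR. Hence the sketch is mergeable. By Markov's inequality, a query meets $\top$ with probability at most $3/100$.

### 4.2 Estimation

Consider a query $W\in\mathcal W_j$. In each trial where $T$ hits $W$, choose $t,t'\in T$ with $t-t'\in W$, by a rule depending only on $T$ and $W$. Call the trial *useful* if $d=t+o-t'$ lies in $W$.

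Every point of $W$ is at distance less than $w$ from $t-t'$. So a trial is useful with probability at least $1/(4\Lambda)$, and in a useful trial $d$ is uniform on $W$.

Put $A'=A+t+o$ and $B'=B+t'$, so that $|A'\cap B'|=c_d(A,B)$. Using the standard device of truncating a power series at a random point, define

$$\Phi(S)=\sum_{i=1}^{G}\frac{2^{i-1}}{i}\,\chi_1(S)\cdots\chi_i(S),\qquad Y=\Phi(A')+\Phi(B')-\Phi(A'\cup B').$$

The value $Y$ is computable from the two vectors. The estimate is the mean of $Y/\theta$ over the useful trials.

**PROOF OF THEOREM 1.** It remains to check accuracy. We analyze the vectors before replacement by $\top$. With $\pi=1-e^{-\theta|S|}$,

$$\mathbf E\,\Phi(S)=\sum_{i\ge1}\pi^i/i=\theta|S|.$$

Thus, in a useful trial, $\mathbf E[Y\mid d]=\theta c_d$ and $\mathbf EY=\theta c_W$.

The terms of $Y$ with $i=1$ add up to $\chi_1(A')\chi_1(B')$. Given $d$, this equals one with probability at most $\theta c_d+(\theta n)^2$. Averaging over $d$ and using $c_W\le\alpha n$, its $L_2$ norm is at most $\alpha/2$.

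Each of $A'$, $B'$ and $A'\cup B'$ has $\pi\le\alpha/8$. The $i$-th term of $\Phi$ has $L_2$ norm at most $(2\pi)^{i/2}$, and these bounds sum to at most $\alpha/2$ over $i\ge2$. Hence $\|Y\|_2\le2\alpha$, and $Y/\theta$ has variance at most $1024n^2$.

The expected number of useful trials is at least $25000k/\alpha$. By Chebyshev's inequality, there are at least $12500k/\alpha$ except with probability $1/100$. In that case the estimate has variance at most $(\epsilon\alpha n)^2/10$. The total failure probability is at most $1/10+1/100+3/100<1/3$. □

## 5. A FRACTIONAL COVER FROM ANY STREAMING INDEX

**THEOREM 2.** *Let $\epsilon\le2^{-13}$, $n\ge25k(N+1)$ and $m\ge2\lceil1/\alpha\rceil$. Every streaming index for $m$ sets that is accurate for $\mathcal W$ uses*

$$s=\Omega\big(m\,k\,\tau(\mathcal W^+)\big)$$

*bits. This holds even if no insertion occurs more than twice. Consequently, under the same conditions on $\epsilon$ and $n$, every accurate mergeable sketch uses $\Omega(k\,\tau(\mathcal W^+))$ bits per set.*

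We first load random sets into the index. From its memory states we define a random sample of positions, of expected size $O(s)$, without reference to any query. We then show that, for each window, the index can be accurate only if the sample hits that window in $\Omega(\epsilon^{-2})$ separate blocks. The samples in the individual blocks therefore form a fractional cover.

### 5.1 Predicting a Sign

For a random sign $\sigma\in\{\pm1\}$ and side information $F$, define

$$\mathsf{bias}(\sigma\mid F)=\mathbf E\big[(\mathbf E[\sigma\mid F])^2\big].$$

We use three elementary facts.

- **(B1)** Adding side information cannot decrease the bias.
- **(B2)** If $(\sigma,F)$ and $(\sigma',F')$ are independent, then $\mathsf{bias}(\sigma\sigma'\mid F,F')=\mathsf{bias}(\sigma\mid F)\,\mathsf{bias}(\sigma'\mid F')$.
- **(B3)** $\mathsf{bias}(\sigma\mid F)/(2\ln2)\le1-\mathrm H(\sigma\mid F)\le\mathsf{bias}(\sigma\mid F)$.

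The last fact holds because a sign with mean $t$ has

$$1-\mathrm H=\frac1{\ln2}\sum_{i\ge1}\frac{t^{2i}}{2i(2i-1)},$$

and the coefficients of this series sum to one.

The next lemma bounds how well one can predict the overall sign of a vector that is known up to sign.

**LEMMA 1.** *Let $x=(x_a)_{a\in J}$ be random signs, with any joint distribution with $F$. Fix $a_0\in J$ and let $[x]=(x_ax_{a_0})_{a\in J}$. Then*

$$\mathsf{bias}(x_{a_0}\mid[x],F)\le\min\Big\{1,\ 2\sum_{a\in J}\mathsf{bias}(x_a\mid x_{J\setminus a},F)\Big\}.$$

**PROOF.** The bound $1$ is trivial. For the other bound, we may condition on $F$ and average afterwards. Let $f$ be the probability mass function of $x$. For $J'\subseteq J$, let $x^{J'}$ be $x$ with the coordinates in $J'$ negated. With $0/0=0$, set

$$\Delta(J')=\frac12\sum_x\frac{(f(x)-f(x^{J'}))^2}{f(x)+f(x^{J'})},\qquad \Psi(J')=\frac12\sum_x\Big(\sqrt{f(x)}-\sqrt{f(x^{J'})}\Big)^2.$$

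The left side of the lemma equals $\Delta(J)$, and the term for $a$ on the right equals $\Delta(\{a\})$. Since $u+v\le(\sqrt u+\sqrt v)^2\le2(u+v)$, we have $\Psi\le\Delta\le2\Psi$.

Let $\psi_S$, for $S\subseteq J$, be the coefficients of $\sqrt f$ in the orthonormal Walsh basis. Parseval's identity gives

$$\Psi(J')=2\sum_{S:\ |S\cap J'|\text{ odd}}\psi_S^2.$$

A set of odd size is nonempty, so $\Psi(J)\le\sum_a\Psi(\{a\})$. Hence $\Delta(J)\le2\sum_a\Delta(\{a\})$. □

### 5.2 Loading the Sets

Put

$$L=N+1,\quad g=\lceil1/\alpha\rceil,\quad h=g\lfloor m/(2g)\rfloor,\quad K=\lfloor n/(2Lg)\rfloor.$$

The hypotheses give $h\ge m/4$ and $KL\ge\alpha n/8$.

Take $g^2K$ intervals, called *blocks*, each of $2L$ integers and separated by $L$ unused integers. No query counts a pair from different blocks. Label the blocks by triples $(r,r',t)\in\mathbb Z_g\times\mathbb Z_g\times\{1,\dots,K\}$.

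We use $2h\le m$ sets $A_1,\dots,A_h,B_1,\dots,B_h$. The set $A_i$ *owns* the blocks with $r\equiv i$, and $B_j$ owns those with $r'\equiv j$. Each set will stay inside the blocks it owns, so its size is at most $2LgK\le n$. Each pair $(A_i,B_j)$ has exactly $K$ *common* blocks. Therefore $c_W(A_i,B_j)\le2LK\le\alpha n$, and the promise always holds.

For each set and each position in a block it owns, draw an independent uniform sign. Denote this collection by $X=(X_e)$. The stream starts with two phases.

- **Phase 1.** Insert into each $A_i$ the positions at which its sign is $+1$.
- **Phase 2.** Do the same for each $B_j$.

Let $\Pi$ be the pair of memory states after these phases, and let $\omega$ be the random string of the index. Independently, *mark* each index $e$ with probability $1/2$, and let $R$ be the marked set. Write $\Gamma=(\omega,\Pi,R)$.

Given $\omega$, the first state depends only on the signs of the $A_i$. The second depends only on the first state and the signs of the $B_j$. Fixing $\Pi$ thus imposes separate conditions on the two groups of signs. It follows that **given $\Gamma$, the signs of the $A_i$ are independent of the signs of the $B_j$.**

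Define $p_e=0$ for $e\notin R$, and

$$p_e=\mathbf E\big[(\mathbf E[X_e\mid X_{R\setminus e},\Gamma])^2\ \big|\ \Gamma\big]\qquad\text{for }e\in R.$$

Each $p_e$ is a function of $\Gamma$ with values in $[0,1]$.

**LEMMA 2.** $\mathbf E\sum_ep_e\le3s$.

**PROOF.** Fix $\omega$. For a fixed set $R_0$ not containing $e$, let $\beta(e,R_0)=\mathsf{bias}(X_e\mid X_{R_0},\Pi)$. The mark of $e$ is a fair coin independent of the other marks, so

$$\mathbf E\sum_ep_e=\mathbf E\sum_{e\in R}\beta(e,R\setminus e)=\mathbf E\sum_{e\notin R}\beta(e,R).$$

For fixed $R$ with complement $\bar R$, (B3) and subadditivity of entropy bound the last sum by

$$2\ln2\,\big(|\bar R|-\mathrm H(X_{\bar R}\mid X_R,\Pi)\big)\le2\ln2\cdot\mathrm H(\Pi)\le(4\ln2)s.\qquad\square$$

Given $\Gamma$, *select* each index $e$ independently with probability $p_e$. For a pair $(i,j)$ and a common block $b$, let $P_b$ be the positions in $b$ whose sign for $A_i$ is selected. Define $Q_b$ likewise for $B_j$, and put $T_b=P_b\cup Q_b$. These sets do not depend on any window.

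### 5.3 Hiding a Bit in Repeated Insertions

Fix a pair $(i,j)$ and a window $W\in\mathcal W$. Write $x_a$ and $y_a$ for the signs of $A_i$ and $B_j$ at position $a$. Put

$$\rho=2^{13}\epsilon\le1,\qquad \ell=\lceil|W|/4\rceil,\qquad d=\max W-\ell+1.$$

Since $2\ell-1\le\lceil|W|/2\rceil$,

$$[d-\ell+1,\ d+\ell-1]\subseteq W^+.\tag{1}$$

In each common block, call the first $\lfloor L/\ell\rfloor$ consecutive intervals of length $\ell$ *cells*. For a cell $J$, the interval $J+d$ lies in the same block.

Independently of everything above, draw a uniform sign $V$ and a uniform sign $u_J$ for each cell. Given $V$, draw independent signs $\xi_b$ with mean $\rho V$, one for each common block.

- **Phase 3.** For each common block $b$ and each cell $J$ in $b$, make the following insertions, in a fixed order. Insert $a\in J$ into $A_i$ if $x_a$ is marked and $x_au_J=1$. Insert $a\in J+d$ into $B_j$ if $y_a$ is marked and $y_au_J\xi_b=1$.

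When $u_J=1$, the insertions into $A_i$ in cell $J$ all repeat old elements. When $u_J=-1$, they are all new. Let $\hat c$ be the answer of the index to the query $(A_i,B_j,W)$ after Phase 3.

**LEMMA 3.** $\mathrm I(V;\hat c)\ge1/16$.

**PROOF.** Condition on all $u_J$ and $\xi_b$. A position of $J$ belongs to $A_i$ with probability $(5-u_J)/8$. A position of $J+d$ belongs to $B_j$ with probability $(5-u_J\xi_b)/8$. All remaining membership probabilities in the common blocks are $1/2$, and the two sets are independent.

Now condition only on $V$. A pair in $J\times(J+d)$ belongs to $A_i\times B_j$ with probability $(25+\rho V)/64$. By (1), the query counts all such pairs. The probability for every other pair does not depend on $V$. Hence $\mathbf E[c_W\mid V]=\mu+\gamma V$, where $\mu$ is a constant and

$$\gamma=\frac{\rho K\lfloor L/\ell\rfloor\ell^2}{64|W|}\ge\frac{\rho KL}{512}\ge2\epsilon\alpha n.$$

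Given $V$, the $K$ common blocks make independent contributions to $c_W$, each in $[0,2L]$. The variance is therefore at most $KL^2\le\alpha nL/2$. By Chebyshev's inequality, $c_W$ differs from $\mu+\gamma V$ by at least $\epsilon\alpha n$ with probability at most $kL/(2n)\le1/50$.

So the sign of $\hat c-\mu$ equals $V$ with probability at least $\frac{49}{50}\cdot\frac23>0.65$. Fano's inequality gives the claim. □

### 5.4 Only Hit Blocks Carry Information

**LEMMA 4.** $\displaystyle \mathrm I(V;\hat c)\le27\rho^2\sum_{b\text{ common}}\Pr[T_b\text{ hits }W^+]$.

**PROOF.** Since $V$ is independent of $\Gamma$, we have $\mathrm I(V;\hat c)\le\mathrm I(V;\hat c\mid\Gamma)$. We fix a value of $\Gamma$, prove the inequality conditionally, and average at the end.

*Step 1: one sign per block.* For each cell $J$, let $\sigma_J$ be the first marked sign $x_a$ with $a\in J$. If there is none, let $\sigma_J$ be a fresh uniform sign. Define $\sigma'_J$ in the same way from the signs $y_a$ with $a\in J+d$. Put $z_J=\sigma_J\sigma'_J$, and let $\eta_b$ be $z_J$ for the first cell $J$ of block $b$. Define three lists, taken over all cells:

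- $C$ lists the products $x_a\sigma_J$, for marked $x_a$ with $a\in J$;
- $C'$ lists the products $y_a\sigma'_J$, for marked $y_a$ with $a\in J+d$;
- $C''$ lists the products $z_J\eta_b$, where $b$ is the block containing $J$.

Let $E=(C,C',C'')$ and $\zeta_b=\eta_b\xi_b$. Phase 3 is determined by the values

$$x_au_J=(x_a\sigma_J)(\sigma_Ju_J),\qquad y_au_J\xi_b=(y_a\sigma'_J)(\sigma_Ju_J)(z_J\eta_b)\,\zeta_b.$$

The signs $\sigma_Ju_J$ are uniform and independent of $(V,E,\zeta)$. The memory before Phase 3 is fixed by $\Gamma$. Thus $\hat c$ is a function of $E$, $\zeta$ and independent noise. Also $V$ is independent of $E$. By the chain rule, (B3) and (B1),

$$\mathrm I(V;\hat c)\le\mathrm I(V;\zeta\mid E)\le K-\mathrm H(\zeta\mid E,V)\le\sum_b\mathsf{bias}(\eta_b\xi_b\mid E,\eta_{\ne b},\xi_{\ne b},V).$$

The pair $(\xi,V)$ is independent of $(E,\eta)$, and $\mathsf{bias}(\xi_b\mid\xi_{\ne b},V)=\rho^2$. So (B2) gives

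$$\mathrm I(V;\hat c)\le\rho^2\sum_b\mathsf{bias}(\eta_b\mid E,\eta_{\ne b}).\tag{2}$$

*Step 2: from blocks to cells.* Knowing $(E,\eta_{\ne b})$ is the same as knowing $C$, $C'$, every $z_J$ outside $b$, and the vector $(z_J)_{J\subseteq b}$ up to sign. Lemma 1 gives

$$\mathsf{bias}(\eta_b\mid E,\eta_{\ne b})\le\min\Big\{1,\ 2\sum_{J\subseteq b}\mathsf{bias}(z_J\mid C,C',z_{\ne J})\Big\}.\tag{3}$$

*Step 3: from cells to positions.* By Section 5.2, $(C,\sigma)$ is independent of $(C',\sigma')$. Therefore (B1) and (B2) give

$$\mathsf{bias}(z_J\mid C,C',z_{\ne J})\le\mathsf{bias}(\sigma_J\mid C,\sigma_{\ne J})\cdot\mathsf{bias}(\sigma'_J\mid C',\sigma'_{\ne J}).\tag{4}$$

Let $p(J)$ be the sum of $p_e$ over the signs $x_a$ with $a\in J$. If none of them is marked, the first factor in (4) is zero. Otherwise, $(C,\sigma_{\ne J})$ consists of the marked signs in $J$ up to sign, the marked signs in the other cells, and independent fresh signs. By Lemma 1 and (B1), the first factor is at most $\min\{1,2p(J)\}$.

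For all $t\ge0$,

$$\min\{1,2t\}\le3(1-e^{-t}).\tag{5}$$

As $P_b$ meets $J$ with probability at least $1-e^{-p(J)}$, the first factor is at most $3\Pr[P_b\cap J\ne\emptyset]$. In the same way, the second factor is at most $3\Pr[Q_b\cap(J+d)\ne\emptyset]$.

*Step 4: counting hits.* Let $\pi_J$ be the probability that $P_b$ meets $J$ and $Q_b$ meets $J+d$. The selections are independent, so (4) is at most $9\pi_J$. These events are also independent for different cells, and by (1) each of them implies that $T_b$ hits $W^+$. Using (5) again, the right side of (3) is at most

$$9\min\Big\{1,\ 2\sum_{J\subseteq b}\pi_J\Big\}\le27\Big(1-e^{-\sum_{J\subseteq b}\pi_J}\Big)\le27\Pr[T_b\text{ hits }W^+].$$

Substitute this into (2) and average over $\Gamma$. □

### 5.5 Extracting the Cover

**PROOF OF THEOREM 2.** Choose $(i,j)$ uniformly from $\{1,\dots,h\}^2$. For each nonempty $T$, set

$$\lambda(T)=432\rho^2\cdot\mathbf E\,\big|\{b\text{ common to }A_i,B_j:\ T_b=T\}\big|.$$

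These weights do not depend on $W$. Lemmas 3 and 4 hold for every pair $(i,j)$ and every $W\in\mathcal W$. Since $432=16\cdot27$, they show that $\lambda$ is a fractional cover of $\mathcal W^+$.

A fixed sign belongs to the chosen pair and lies in one of its common blocks with probability exactly $1/(hg)$. Indeed, its own set is chosen with probability $1/h$, and a $1/g$ fraction of the sets on the other side own its block. By Lemma 2,

$$\tau(\mathcal W^+)\le\sum_T\lambda(T)|T|\le432\rho^2\cdot\frac{3s}{hg}.$$

Now $h\ge m/4$, $g\ge1/\alpha$ and $\rho=2^{13}\epsilon$ give $s=\Omega(mk\,\tau(\mathcal W^+))$.

Each insertion occurs at most once in Phases 1 and 2, and at most once in Phase 3. Finally, a mergeable sketch gives a streaming index for $m=2\lceil1/\alpha\rceil$ sets, which yields the bound per set. □

## 6. APPLICATIONS

### 6.1 Specific Workloads

**THEOREM 3.** *Assume $\epsilon\le2^{-13}$ and $n\ge25k(N+1)$. For each workload below, the optimal size of an accurate mergeable sketch lies between $\Omega(k\kappa)$ and $O(k\kappa\log(2/\alpha))$ bits. The same holds for the space per set of a streaming index with $m\ge2\lceil1/\alpha\rceil$ sets. For $\alpha=1$, both are $\Theta(\kappa/\epsilon^2)$.*

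| | Workload | $\kappa$ |
|---|---|---|
| (a) | any nonempty set $D\subseteq[0,N]$ of point gaps | $\tau(D)$ |
| (b) | all point gaps in $[0,N]$ | $\sqrt N$ |
| (c) | all range gaps $[0,\delta]$ with $\delta\le N$ | $\log N$ |
| (d) | all windows of length at least $w$, for $1\le w\le N+1$ | $\sqrt{N/w}$ |
| (e) | $q$ point gaps that are distinct powers of two | $q$ |

**PROOF.** Part (a) is Theorems 1 and 2. For the other lower bounds we use the following observation. If each $T$ hits at most $r|T|$ of some $q$ windows, then summing their covering constraints gives $\tau\ge q/r$.

(b) A set $T$ hits at most $\min\{q,|T|^2\}\le|T|\sqrt q$ of any $q$ disjoint windows. Hence $\tau\ge\sqrt{N+1}$. Conversely, with $r=\lceil\sqrt N\rceil$, the set $\{0,\dots,r-1\}\cup\{r,2r,\dots,r^2\}$ from [2] hits every gap.

(c) The set $\{0\}$ hits every range, and there are $O(\log N)$ length classes. This gives the upper bound.

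For the lower bound, $\mathcal W^+$ contains $[2^j,2^{j+1}-1]$ for every $0\le j<\lfloor\log_2(N+1)\rfloor$. Let $\nu_j$ be the least number of intervals of $2^j$ integers that cover $T$. Suppose that $T$ hits $[2^j,2^{j+1}-1]$. The two witnessing points lie in different intervals of an optimal cover, and these two intervals fit inside one interval of $2^{j+2}$ integers. Hence $\nu_{j+2}\le\nu_j-1$.

The sequence $\nu_j$ is nonincreasing and starts at $|T|$. Treating even and odd $j$ separately, $T$ hits at most $2|T|$ of these windows. Thus $\tau(\mathcal W^+)\ge\frac12\lfloor\log_2(N+1)\rfloor$.

(d) The workload contains $\lfloor(N+1)/w\rfloor$ disjoint windows, so the lower bound follows as in (b). Every window in $\mathcal W_j$ contains a multiple of $r=\lceil2^{j-1}\rceil$. Dilating the construction in (b) by $r$ gives $\tau(\mathcal W_j)=O(\sqrt{N/r})$ for each nonempty class. These classes have $r\ge w/2$, so the bounds sum to $O(\sqrt{N/w})$.

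(e) For each gap hit by $T$, draw one edge between two points of $T$ that realize it. A cycle would give a vanishing signed sum of distinct powers of two. So the edges form a forest, and $\tau\ge q$. The set $D\cup\{0\}$ gives $\tau\le q+1$. □

For an arbitrary workload, a cover of $\mathcal W^+$ also covers each $\mathcal W_j$. Theorems 1 and 2 are therefore always within a factor $O(\log N\log(2/\alpha))$ of each other.

**Integral covers.** The quantity in [2, Definition 2] is within a factor $O(\log(2|D|))$ of $\tau(D)$. To see this, take the union of $\lceil\Lambda\ln(4|D|)\rceil$ independent sets drawn from $\lambda/\Lambda$. It hits all of $D$ with probability at least $3/4$, and its expected size is $O(\tau(D)\log(2|D|))$. Markov's inequality then gives a single small cover.

**Random gaps.** Let $D$ consist of $q\le\sqrt N$ independent uniform draws from $[1,N]$. Then $\tau(D)\ge q/(6\log_2N)$ with probability $1-o(1)$ as $N\to\infty$, by the counting argument of [6].

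Indeed, for $t\le q$ there are at most $N^{2t}$ sets of size $t$ in $[0,tN]$. Each hits at most $qt^2/N\le t$ draws in expectation, and hits more than $6t\log_2N$ with probability at most $N^{-6t}$. Every $T$ of size at most $q$ splits, at spacings larger than $N$, into translates of such sets. A union bound shows that every $T$ hits at most $6|T|\log_2N$ draws, this being trivial when $|T|>q$.

So about $\sqrt N$ random gaps already cost as much as all $N$ gaps, up to a logarithmic factor.

### 6.2 The Role of the Assumptions

**Large sets.** Some lower bound on $n$ is necessary. Keep two independent hash samples of each set, at rate $\min\{1,2\sqrt{k/n}\}$. For a point query, count the matches between the first sample of $A$ and the second sample of $B$, and rescale. Matching pairs survive independently, so the variance is at most $(\epsilon\alpha n)^2/4$. This mergeable sketch stores $O(\sqrt{kn})$ elements in expectation.

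Conversely, suppose that $\epsilon\le2^{-13}$ and $75k\le n<25k(N+1)$. Theorem 3(b), applied to the gaps up to $\lfloor n/(25k)\rfloor-1$, gives $\Omega(\sqrt{kn})$ bits. Thus $n=\Theta(kN)$ is the transition point for the workload of all point gaps, up to the length of a stored element.

**Updates.** The lower bound does not extend to sets that are sketched once and never changed. Take $\alpha=1$ and sets in $[0,U)$, and let $\hat A$ be the unitary Fourier transform of the indicator of $A$ modulo $U+N$. Then

$$c_W(A,B)=\sum_f\mu_W(f)\,\hat A(f)\,\overline{\hat B(f)},\qquad\text{where }|\mu_W(f)|\le1.$$

Apply the threshold sampling of Daliri et al. [5] to these coefficients. That is, keep frequency $f$ if a shared uniform hash value is at most $r|\hat A(f)|^2/n$. The inverse-probability estimator has variance at most

$$\frac nr\sum_f\max\{|\hat A(f)|^2,|\hat B(f)|^2\}\le\frac{2n^2}{r}.$$

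So $O(\epsilon^{-2})$ coefficients in expectation serve all windows. The factor $\tau$ is thus the price of supporting the updates in Definition 2.

## 7. CONCLUSIONS

For large sets and small error, the fractional difference cover number determines the space of mergeable and streaming estimators for every set of point gaps. The characterization is tight to constant factors for additive error $\epsilon n$. In this model, the $\sqrt N$ overhead of shifted bottom-$k$ sketches is necessary for point gaps, while the optimal overhead for range gaps is $\log N$.

Two logarithmic gaps remain. We have not determined when the factor $\log(2/\alpha)$ is needed for small intersections. For general workloads that mix many window lengths, our bounds may also differ by a factor $\log N$.
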